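# Counting Minimal Supports of Homomorphism-Closed Queries Is Tractable Only for UCQs, Unless FPT = #W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sums of minimal supports (WSMS) measure how much a database fact contributes to a query answer. Bienvenu, Figueira and Lafourcade introduced these measures and showed that, for tractable weight functions, they have polynomial data complexity on unions of conjunctive queries (UCQs). For reversible weight functions, they conjectured #P-hardness on every other homomorphism-closed query. We show that the conjecture draws the right boundary but asserts too strong a form of hardness. Assuming FPT ≠ #W[1], and for every reversible tractable weight function, a homomorphism-closed query over a finite schema of any arity has polynomial-time WSMS computation if and only if it is equivalent to a UCQ. The conjectured #P-hardness is false unless FP = #P, although it does hold for frontier-guarded Datalog and for unions of conjunctive two-way regular path queries. The proof also determines the parameterised combined complexity of every recursively enumerable class of UCQs over a fixed schema and a fixed finite set of constants.

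## 1 Introduction

A responsibility measure explains a query answer by giving a score to each fact of the database. The most studied measure is the Shapley value of the 0/1 game defined by the query, which is #P-hard to compute already for simple conjunctive queries [LBKS21]. Bienvenu, Figueira and Lafourcade [BFL25a] proposed instead to score a fact by a *weighted sum of the minimal supports* that contain it. These WSMS measures are also Shapley values, of different games. For efficiently computable weights, they are tractable on every UCQ.

How far does this tractability extend? Path queries, Datalog and many ontology-mediated queries are closed under homomorphisms but need not be equivalent to UCQs. The following conjecture predicts that UCQs are the limit. It concerns *reversible* weight functions, whose scores reveal the total number of minimal supports. All three concrete WSMS measures of [BFL25a] are reversible.

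**Conjecture** ([BFL25a, Conjecture 5.7]). *For a reversible tractable weight function, WSMS computation is #P-hard for every homomorphism-closed Boolean query that is not equivalent to a UCQ.*

The conjecture was proved there for regular path queries between two constants. It was later restated for ontology-mediated queries [BFL25b].

There are two obstacles to a general result. First, every UCQ is easy, so hardness cannot come from any finite collection of minimal supports. Second, an arbitrary homomorphism-closed query has no syntax to analyse. A database built from copies of one minimal support may contain many other, much larger minimal supports, about which we know nothing. They all enter the count.

### 1.1 Contributions

Our main contribution is a *classification of the data complexity of WSMS computation for all homomorphism-closed queries* (Section 3). Assuming FPT ≠ #W[1], and for reversible tractable weights, the problem is in FP exactly when the query is equivalent to a UCQ. There is no restriction on the arity or on the query language, and the query may mention finitely many constants. The assumption follows from the Exponential Time Hypothesis.

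The proof controls the unknown supports in two ways. After each element of a database is copied p times, large minimal supports fall into orbits whose sizes are large powers of p. This turns their number into a *p-adically convergent series of homomorphism counts*, from which single terms can be extracted. Either we find a term of large treewidth, or we find a large minimal support of small treewidth. In the second case, an extremal choice among minimal supports makes one coefficient of the count a sum of nonnegative terms, and from that coefficient we can count matchings.

Our second contribution concerns *#P-hardness itself* (Section 4). The conjecture as stated is false unless FP = #P. It is true for a class that contains frontier-guarded Datalog and unions of conjunctive two-way regular path queries.

Finally, our reduction is uniform in the query, which gives a result on *combined complexity* (Section 5). Fix the schema, the query constants and a reversible tractable weight function. Then WSMS computation is #W[1]-hard for every recursively enumerable class of UCQs with infinitely many inequivalent members.

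## 2 Preliminaries

We fix a finite schema Σ of maximal arity r and a finite set C of constants that queries may mention. A *database* D is a finite set of facts. Its *elements* are its constants outside C, and v(D) is their number. Homomorphisms and isomorphisms fix C pointwise. The *Gaifman graph* of D joins two elements if they occur in a common fact. Neighbours, distances and treewidth refer to this graph.

All queries are Boolean and *homomorphism-closed*: if D ⊨ q and D maps homomorphically to D′, then D′ ⊨ q. The conjecture concerns the case C = ∅. A *support* is a database satisfying q, and it is *minimal* if no proper subset is a support. We write $f_q(D)$ for the number of minimal supports contained in D. A query is equivalent to a UCQ exactly when its minimal supports have bounded size. Otherwise it is *unbounded*.

**Observation 1.** *If h is a homomorphism from a support S to a minimal support M, then h(S) = M, and hence v(S) ≥ v(M). In particular, M has no* fold*, that is, no endomorphism whose image misses a fact.*

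Indeed, h(S) is a support contained in M.

Given a weight function w, the WSMS score of a fact α ∈ D is the sum of w(|M|, |D|) over the minimal supports M ⊆ D that contain α. Some facts may be declared exogenous, and all scores are zero if these facts already satisfy q. Our lower bounds use no exogenous facts. The problem of computing scores is denoted $\mathsf{SVC}^w_q$.

The function w is *tractable* if it is computable in polynomial time. It is *reversible* if $f_q(D)$ can be computed in polynomial time from the scores of the facts of D. For tractable w, the problem $\mathsf{SVC}^w_q$ reduces to counting the minimal supports of a given size, and it is in FP when q is a UCQ [BFL25a, Lemma 5.1 and Theorem 5.2].

We shall use the following results.

- **(T1)** Counting the matchings with t edges (*t-matchings*) in a bipartite graph is #W[1]-hard with parameter t [CM14]. Counting the perfect matchings of a bipartite graph is #P-hard [Val79].
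- **(T2)** There is a computable function ω such that every graph of treewidth greater than ω(t) has the t × t grid as a minor [RS86].
- **(T3)** Given a linear order on the vertices of a graph, let $W_\ell(x)$ be the set of vertices u such that some path of length at most ℓ from x to u has u as its least vertex. Every graph of treewidth at most k has an order with $|W_\ell(x)|\le\binom{\ell+k}{k}$ for all x [GKRSS18].

The empty graph has *treedepth* 0. A graph has treedepth at most d if each connected component has a vertex whose deletion leaves that component with treedepth at most d − 1.

## 3 Data Complexity

The main result is as follows.

**Theorem 2.** *Assume FPT ≠ #W[1]. Let w be a reversible tractable weight function and q a homomorphism-closed query. The following are equivalent:*

1. *q is equivalent to a UCQ;*
2. *$\mathsf{SVC}^w_q\in\mathsf{FP}$;*
3. *$f_q\in\mathsf{FP}$.*

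It follows from an unconditional reduction that needs only one large minimal support.

**Theorem 3.** *There are a computable function s and an oracle algorithm, depending only on Σ and C, with the following property. Let q be homomorphism-closed, and let M be a minimal support of q with v(M) ≥ s(t). Given t, M, a bipartite graph G with n vertices and an oracle for $f_q$, the algorithm counts the t-matchings of G in time $A\cdot n^{O(1)}$. The exponent depends only on Σ, and A is computable from t and M using the oracle.*

*Proof of Theorem 2.* The implication 1 ⇒ 2 was recalled above, and 2 ⇒ 3 is reversibility. Suppose that $f_q\in\mathsf{FP}$ and q is unbounded. Then q is decidable, since D ⊨ q iff $f_q(D)>0$. Given t, we can therefore find a minimal support with at least s(t) elements by enumeration. Theorem 3 now gives a fixed-parameter algorithm for counting t-matchings, contradicting (T1). ∎

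The rest of the section proves Theorem 3. Section 3.1 handles large treewidth. Sections 3.2 and 3.3 handle small treewidth, and Section 3.4 combines the two cases.

### 3.1 Supports of Large Treewidth

Call a homomorphism *strict* if it sends elements to elements and is injective on the elements of each fact. Let sh(F, D) be the number of strict homomorphisms from F to D.

The *blow-up* D[m] has elements (a, i), where a is an element of D and $i\in\mathbb Z_m$. For each fact α of D and each choice of one index $i_a$ per element a of α, it contains the fact obtained by replacing every such a with $(a,i_a)$. Let π: D[m] → D be the projection. A strict homomorphism to D[m] consists of a strict homomorphism to D and an arbitrary index for each element, so

$$\mathrm{sh}(F,D[m])=m^{v(F)}\,\mathrm{sh}(F,D).\tag{1}$$

Fix a prime p > 4r, and let ν be the p-adic valuation. Then ν(k!) ≤ k/(p − 1) ≤ k/(4r). Recall that a series in $\mathbb Q_p$ whose terms have valuations tending to infinity converges, and may be regrouped freely.

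For a database S, let c(S) be the number of minimal supports N ⊆ S[p] with π(N) = S. This number depends only on the isomorphism type of S, and

$$f_q(D[p])=\sum_{S\subseteq D}c(S).\tag{2}$$

**Lemma 4.** *For every S, we have ν(c(S)) ≥ v(S)/r.*

*Proof.* Let V be the set of elements of S. A vector $x\in\mathbb F_p^V$ acts on S[p] by $(a,i)\mapsto(a,i+x_a)$. This action permutes the supports counted by c(S). It suffices to show that the stabiliser U of any such support N has codimension at least |V|/r.

For α ∈ S, let $U_\alpha$ be the stabiliser of $N\cap\pi^{-1}(\alpha)$. It contains every vector that vanishes on the elements of α. Hence each vector of $U_\alpha^\perp$ has at most r nonzero coordinates. Since $U=\bigcap_\alpha U_\alpha$, the space $U^\perp=\sum_\alpha U_\alpha^\perp$ has a basis of such vectors.

Suppose that $\dim U^\perp<|V|/r$. Then some coordinate a vanishes on all of $U^\perp$, so U contains the unit vector at a. Thus N is invariant under shifting the copies of a alone. Each fact contains at most one copy of a, so sending every (a, i) to (a, 0) is an endomorphism of N. By invariance, some fact of N contains (a, 1). The endomorphism is therefore a fold, contradicting Observation 1. ∎

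**Lemma 5.** *There are numbers $a_F\in\mathbb Q_p$, indexed by the isomorphism types of databases, such that*

$$f_q(D[p])=\sum_F a_F\,\mathrm{sh}(F,D)\qquad\text{for all }D.$$

*They satisfy $\nu(a_F)\ge 3v(F)/(4r)$, and $a_F=0$ unless F is a support.*

*Proof.* By Möbius inversion on the partition lattice, the number of subsets of D isomorphic to S is

$$\frac1{|\mathrm{Aut}(S)|}\sum_\rho \mu_\rho\,\mathrm{sh}(S/\rho,D).$$

Here ρ ranges over the partitions of the elements of S that keep the elements of each fact apart, and the coefficients $\mu_\rho$ are integers. Substitute this into (2), and put

$$a_F=\sum_S\frac{c(S)}{|\mathrm{Aut}(S)|}\sum_{\rho:\ S/\rho\,\cong F}\mu_\rho,$$

where S ranges over isomorphism types.

Since |Aut(S)| divides v(S)!, Lemma 4 shows that every term arising from S has valuation at least 3v(S)/(4r). There are finitely many types with a given number of elements, so the sums converge and the regrouping is valid. A nonzero term of $a_F$ comes from a support S that maps onto F. In that case F is a support and v(S) ≥ v(F). ∎

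For a strict homomorphism χ: D → H, a *section* is a homomorphism h: H → D such that χh is the identity. Let sec(D) be the number of sections, and put $b_H=a_H\,|\mathrm{Aut}(H)|$.

**Lemma 6.** *Given a strict homomorphism χ: D → H, an integer L ≥ v(H) and an oracle for $f_q$, one can compute a rational number $y_D$ with*

$$\nu\big(y_D-b_H\,\mathrm{sec}(D)\big)\ge L/(2r)$$

*in time $2^{|H|}(|H|+|D|+L)^{O(1)}$.*

*Proof.* For T ⊆ H, let $D_T=\{\alpha\in D:\chi(\alpha)\in T\}$. With the oracle we can evaluate

$$g(m)=\sum_{T\subseteq H}(-1)^{|H\setminus T|}f_q(D_T[m][p]).$$

Let σ(F) be the number of strict homomorphisms h: F → D with χh(F) = H. Lemma 5, equation (1) and inclusion–exclusion give

$$g(m)=\sum_k g_km^k,\qquad g_k=\sum_{v(F)=k}a_F\,\sigma(F),\qquad \nu(g_k)\ge \frac{3k}{4r}.$$

If v(F) = v(H) and χh(F) = H, then χh is an isomorphism. Therefore $g_{v(H)}=b_H\,\mathrm{sec}(D)$.

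Let $y_D$ be the coefficient of $m^{v(H)}$ in the polynomial of degree at most L that agrees with g on 1, …, L + 1. At these points, the tail $\sum_{k>L}g_km^k$ has valuation at least 3L/(4r). Each Lagrange basis polynomial is an integer polynomial divided by some i!(L − i)!, whose valuation is at most L/(4r). The error in $y_D$ thus has valuation at least L/(2r). ∎

**Proposition 7.** *Given a minimal support M and an oracle for $f_q$, one can find a support H that maps homomorphically to M and has the following property. If H has treewidth greater than ω(t), then the t-matchings of an n-vertex graph can be counted with the oracle in time $A\cdot n^{O(1)}$. The exponent depends only on Σ, and A is computable from t and H using the oracle.*

*Proof.* **Finding H.** The database M[p] contains a copy of M, so $f_q(M[p])\neq0$. By Lemma 5, some support H that maps to M has $b_H\ne0$.

Apply Lemma 6 to the identity of H, which has one section. We see that $b_H\neq0$ iff $\nu(y_H)<L/(2r)$ for some L. In that case $\nu(y_H)=\nu(b_H)$. Searching through the pairs (H, L) therefore finds a suitable H, together with $e=\nu(b_H)\geq 0$.

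**Counting sections.** If L/(2r) > e, Lemma 6 gives

$$\nu\big(y_D/y_H-\mathrm{sec}(D)\big)\ge L/(2r)-e.$$

We also have $0\le\mathrm{sec}(D)\le v(D)^{v(H)}$. Hence a value L = O(e + v(H) log(v(D) + 2)) determines sec(D) exactly.

**Counting matchings.** We use the grid construction of [Gro07, DJ04]. By (T2), the Gaifman graph of H has a t × t grid minor, with branch sets $V_{ij}$. A *label* for an element of $V_{ij}$ is a pair (x, y) of edges of the input graph, which must be equal if i = j and disjoint otherwise. Elements outside the branch sets have one dummy label.

Let D contain each fact of H with its elements labelled in every way that meets two conditions: elements in the same row agree on x, and elements in the same column agree on y. Let χ erase the labels. Then $|D|\le|H|\,n^{4r}$.

Rows and columns are connected, so a section gives one edge $x_i$ to each row and one edge $y_j$ to each column. The diagonal forces $x_i=y_i$. The other branch sets force $x_1,\dots,x_t$ to be pairwise disjoint. Conversely, every such tuple of edges gives one section. Thus sec(D) is t! times the number of t-matchings. ∎

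### 3.2 Supports of Small Treewidth

We need two structural lemmas. The first finds many small, well-separated neighbourhoods in a large graph of small treewidth.

A *(B, η)-scattering* of a graph consists of a set K of at most B vertices and η *centres* outside K. After K is deleted, the centres must be pairwise at distance greater than 17, and each must have at most B vertices within distance 17.

**Lemma 8.** *Given k and a computable positive integer function η, one can compute a number s such that every graph of treewidth at most k with at least s vertices has a (B, η(B))-scattering for some B ≤ s.*

*Proof.* Put $\kappa=\binom{68+k}{k}$, and define

$$B_0=\kappa,\qquad B_{i+1}=4(1+\kappa2^\kappa)\,B_i\,\eta(B_i),\qquad s=B_{2\kappa}.$$

Consider a graph with n ≥ s vertices, ordered as in (T3) with ℓ = 68. The *load* of u is the number of vertices x with $u\in W_{34}(x)$. The loads sum to at most κn.

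Say that x *hits* an interval if some member of $W_{34}(x)$ has its load in that interval. Each vertex hits at most κ of the 2κ intervals $(B_i,B_{i+1}]$. Hence one of them, say (B, B′], is hit by at most n/2 vertices.

Call a vertex *heavy* if its load exceeds B′. There are at most κn/B′ ≤ n/4 heavy vertices. So at least n/4 vertices x are not heavy and do not hit (B, B′]. For each of them, let $K_x$ be the set of heavy members of $W_{34}(x)$.

Delete $K_x$, and let u be the least vertex in the ball of radius 17 around x. Every vertex y of this ball has $u\in W_{34}(y)$. In particular $u\in W_{34}(x)\setminus K_x$, so u has load at most B. The ball therefore has at most B vertices.

If u is the greatest member of a nonempty $K_x$, then concatenating paths through x shows that $K_x\subseteq W_{68}(u)$. The number of distinct sets $K_x$ is thus at most

$$1+2^\kappa\kappa n/B'\le(1+\kappa2^\kappa)\,n/B'.$$

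Some set K is consequently shared by at least Bη(B) of our vertices, and |K| ≤ κ ≤ B. Choose centres among these vertices greedily. Each choice removes at most B candidates. ∎

The second lemma bounds the shallow parts of a minimal support. It is a variant of the fact that there are finitely many cores of bounded treedepth [NO06].

Call γ a *depth bound* for q if the following holds in every minimal support of q: whenever a set W of elements induces a graph of treedepth at most d and has at most b neighbours outside W, then |W| ≤ γ(d, b).

**Lemma 9.** *There is a computable function, depending only on Σ and C, that is a depth bound for every homomorphism-closed query.*

*Proof.* We use induction on d, with γ(0, b) = 0. Each component Y of W has an element whose deletion leaves treedepth at most d − 1 and at most b + 1 outside neighbours. Hence |Y| ≤ 1 + γ(d − 1, b + 1).

The facts meeting Y use only Y, C and the outside neighbours of W. Up to renaming Y, there is a computably bounded number of possible sets of such facts. No two components have the same set, since mapping one onto the other would be a fold. This bounds the number of components. ∎

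### 3.3 Counting Matchings via Counting Minimal Supports

**Proposition 10.** *There are computable functions θ and g with the following property. Let γ be a depth bound for q, and put*

$$\eta(B,t)=1+\gamma\big(3B,\ B+4Bt\,\theta(B)\big).$$

*Given t ≥ 1, a minimal support M with a (B, η(B, t))-scattering and an oracle for $f_q$, one can count the t-matchings of an n-vertex bipartite graph in time $|M|^{g(B)}n^{O(1)}$. The exponent of n is an absolute constant.*

We shall cut M into small pieces, and consider all minimal supports built from pieces of the same kind. Minimising a cost will exclude supports in which a piece breaks into smaller ones. Maximising the number of attachment points will exclude supports that use unintended vertices of the input graph.

*Proof.* Fix the scattering, with deleted set K, and write η = η(B, t). Distances in M are measured after deleting K. Let O be the set of elements outside K that are at distance at least 9 from every centre, and let $\beta=|\Sigma|(2B+|C|)^r$.

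**Assemblies.** Take disjoint sets $X_0,\dots,X_8$ of B fresh constants each. Put $X_{-1}=\emptyset$ and $X_9=O$.

- A *base fact* is a fact of M over O ∪ K ∪ C.
- A *joint* of level i ∈ {1, 3, 5, 7} is a fresh copy of $X_i$. A *local fact* of the joint contains an element of the joint and uses only the joint and K ∪ C.
- A *shape* of level i ∈ {0, 2, 4, 6, 8} is a nonempty set of at most β facts over $X_{i-1}\cup X_i\cup X_{i+1}\cup K\cup C$, each containing an element of $X_i$.
- A *position* for a shape chooses one joint of level l for each l ∈ {1, 3, 5, 7} such that an element of $X_l$ occurs in the shape. It thus consists of at most two joints.
- A *link* with a given shape of level i and a given position is a copy of the shape. The chosen joints replace the corresponding sets $X_l$, and fresh elements private to the link replace $X_i$.

An *assembly* is a database presented as a union of base facts, local facts and links. Its joints are those that have an element in one of its facts. Its *cost* is the sum of $2^{|P|^2}$ over its links P. It is *admissible* if it is a minimal support and has at least η links of level 0.

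The database M is an admissible assembly. Around each centre, every nonempty sphere of radius 1, 3, 5 or 7 gives a joint. The facts meeting a nonempty sphere of radius 0, 2, 4, 6 or 8 form a link. The remaining facts are local or base facts. The cost $c_M$ of this assembly is at most $2^{\beta^2}|M|$.

An admissible assembly of cost at most $c_M$ has at most

$$J_{\max}=2c_M+4\cdot2^\beta$$

joints. Indeed, at most $2c_M$ joints meet links. No two of the other joints have the same level and the same local facts up to renaming, since this would give a fold.

Let $c^*$ be the least cost of an admissible assembly. Let $J^*$ be the greatest number of joints in an admissible assembly of cost $c^*$. An admissible assembly attaining both values is *optimal*.

**Chains.** A *chain* consists of four distinct joints $y_1,y_2,y_3,y_4$ and three links, positioned on $y_1y_2$, $y_2y_3$ and $y_3y_4$. Its *type* lists the levels of the four joints and the shapes of the three links. These shapes have level 2, 4 or 6, so they do not involve O. We let θ(B) be a computable bound on the number of types.

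**Claim 11.** *Every admissible assembly has t chains of the same type with pairwise disjoint sets of joints.*

*Proof.* Suppose not. Take a maximal family of chains with disjoint sets of joints, and let Y be the set of their joints. Then |Y| ≤ 4tθ(B).

Form a graph on the remaining joints, with an edge whenever a link is positioned on two of them. Adjacent joints have levels differing by 2, so this graph is bipartite. By maximality it has no path on four vertices. Its components are therefore stars, possibly single vertices.

Select the joints of all stars that contain a joint of level 1. Select also all links meeting those joints, and all links of level 0. Let W consist of the elements of the assembly that lie in selected joints or are private to selected links. Each link of level 0 contributes an element, so |W| ≥ η.

Selected joints have level at most 5, so selected links have level at most 6 and avoid O. Any joint met by a selected link is selected or belongs to Y. The outside neighbours of W thus lie in K or in joints of Y. There are at most B + 4Btθ(B) of them.

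Finally, each component of W meets at most one star. After we delete the central joint of that star, each component meets at most one joint. After we delete that joint too, each component lies within the private elements of one link. Hence W has treedepth at most 3B. The depth bound gives |W| < η, a contradiction. ◁

**The databases.** Let G be a bipartite graph. After adding isolated vertices, we may assume that it has n vertices on each side. Fix a chain type τ and an integer μ ≥ 0.

For each left vertex, create two joints with the levels of $y_1,y_2$ in τ. For each right vertex, create two joints with the levels of $y_3,y_4$. Create also μ *spare* joints of each level.

A *slot* consists of a shape, a position and a *class*. We introduce the following slots.

- Each left vertex has a *left mark*, with the first shape of τ, positioned on its two joints.
- Each right vertex has a *right mark*, with the third shape of τ, positioned on its two joints.
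- Each edge has a *connector*, with the second shape of τ. It is positioned on the $y_2$-joint of its left end and the $y_3$-joint of its right end.
- For every shape and every position over all the joints, there is an *ordinary* slot.

Left marks, right marks and connectors form three special classes. Ordinary slots are grouped into classes by the level and size of their shape. There are at most 5β + 3 classes. We write size(ξ) for the common size of the shapes in class ξ.

Let λ be a vector of natural numbers indexed by the classes. The database D(λ) contains all base facts, all local facts of all the joints, and $\lambda_\xi$ links for each slot of class ξ.

A subset N ⊆ D(λ) leaves a *trace* on each link, namely the subset of its shape that N uses. If N is a minimal support, then the nonempty traces on different links of one slot are incomparable under inclusion. Otherwise, mapping the private elements of one link to those of another would be a fold.

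A *profile* specifies a set of base and local facts and, for each slot S, a set of pairwise incomparable nonempty traces. Let $k_S$ be the number of these traces, and call S *used* if $k_S>0$. A nonempty trace is itself a shape, so a profile describes an assembly with one link per trace. The profile is *good* if this assembly is a minimal support.

The minimal supports with a given good profile are obtained by assigning its traces injectively to links of their slots. Writing $(x)_k=x(x-1)\cdots(x-k+1)$, we obtain

$$f_q(D(\lambda))=\sum_{\text{good profiles}}\ \prod_{\text{slots }S}\big(\lambda_{\mathrm{class}(S)}\big)_{k_S}.\tag{3}$$

This is a polynomial in λ. Its degree is at most $2^\beta$ times the number of slots.

**Extracting a coefficient.** For a vector d of natural numbers indexed by the classes, let $\mathrm{cost}(d)=\sum_\xi d_\xi\,2^{\mathrm{size}(\xi)^2}$. A *setting* is a triple (τ, d, j) such that:

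- d has value t on each of the three special classes;
- the values of d on the classes of level 0 sum to at least η;
- $\mathrm{cost}(d)\le c_M$ and $0\le j\le J_{\max}$.

**Claim 12.** *Fix a setting. If $\mathrm{cost}(d)<c^*$, the coefficient of $\lambda^d$ in (3) is zero. If $\mathrm{cost}(d)=c^*$, it is the number of good profiles that use exactly $d_\xi$ slots of each class ξ, each with its whole shape as its only trace.*

*Proof.* For k ≥ 1, the polynomial $(x)_k$ has degree k and is divisible by x. A good profile contributing to $\lambda^d$ therefore uses at most $d_\xi$ slots of class ξ, and has at least $d_\xi$ traces in that class. In particular it has at least η traces of level 0. Its assembly is admissible, and so has cost at least $c^*$.

Consider a used slot whose shape has m facts. If the whole shape is a trace, then it is the only trace, and it costs $2^{m^2}$. Otherwise there are fewer than $2^m$ traces, all proper. Their total cost is then less than

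$$2^m\,2^{(m-1)^2}\le2^{m^2}.$$

So the assembly has cost at most cost(d), with equality only for profiles of the stated form. Each profile of that form contributes exactly $\lambda^d$. ◁

When $\mathrm{cost}(d)\le c^*$, this coefficient is a polynomial in μ. Indeed, spare joints of the same level are interchangeable, so it equals

$$\sum_{j_1,j_3,j_5,j_7}N_{j_1,j_3,j_5,j_7}\binom{\mu}{j_1}\binom{\mu}{j_3}\binom{\mu}{j_5}\binom{\mu}{j_7}.\tag{4}$$

Here $N_{j_1,j_3,j_5,j_7}$ counts the profiles of Claim 12 whose spare joints are exactly the first $j_l$ of each level l. The degree of (4) is at most $J_{\max}$. Let Z(G) be its coefficient of $\mu^j$.

**Claim 13.** *We have Z(G) = 0 if $\mathrm{cost}(d)<c^*$, or if $\mathrm{cost}(d)=c^*$ and $j>J^*-4t$. If $\mathrm{cost}(d)=c^*$ and $j=J^*-4t$, then*

$$Z(G)=\sum_{E'\subseteq E(G),\ |E'|=t}\psi(E')\binom{n-a(E')}{t-a(E')}\binom{n-b(E')}{t-b(E')}.\tag{5}$$

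*Here a(E′) and b(E′) are the numbers of left and right endpoints of E′. The number ψ(E′) ≥ 0 depends only on the setting and on the side-preserving isomorphism type of E′. For at least one such setting, ψ is positive on matchings.*

*Proof.* By Claim 12 we may assume that $\mathrm{cost}(d)=c^*$. A counted profile uses the marks of exactly t left vertices and t right vertices. Call these vertices *marked*. Each mark is used in full, so the assembly contains all 4t joints of the marked vertices.

The assembly is admissible and has cost $c^*$, so it has at most $J^*$ joints. It therefore has at most $J^*-4t$ spare joints. This proves the first assertion. If it has exactly that many, then it contains no joint of an unmarked vertex.

Let $j=J^*-4t$. By (4), Z(G) is the sum of $N_{j_1,j_3,j_5,j_7}/(j_1!\,j_3!\,j_5!\,j_7!)$ over the tuples with sum j. Group the profiles in this sum by their set U of marked vertices and the set E′ of edges whose connectors they use. All endpoints of E′ lie in U, because unmarked vertices are untouched.

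Local facts and ordinary slots are available at all joints, regardless of the edges of G. The contribution of a pair (U, E′) thus depends only on its isomorphism type, which is determined by that of E′. Call this contribution ψ(E′). The binomial coefficients in (5) count the choices of U for a given E′.

For the last assertion, take an optimal assembly and t chains of a common type τ, as in Claim 11. Identify these chains with the marks and connectors of t disjoint edges. Regard the other $J^*-4t$ joints as spare, and put the other links in ordinary slots. Those slots are distinct, since two links with the same shape and position would give a fold. Let d record the number of used slots in each class. Then $(\tau,d,J^*-4t)$ is a setting of cost $c^*$, and this profile contributes positively to ψ on a matching. ◁

**The algorithm.** Let $G_0$ consist of t disjoint edges. Examine the settings by increasing cost, and for equal cost by decreasing j, until $Z(G_0)\neq0$. By Claim 13, the search stops at a setting for which (5) holds. Moreover, $\psi_0=Z(G_0)>0$ is the value of ψ on matchings. We do not need to know $c^*$ or $J^*$ in advance.

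Now add isolated vertices to both sides of G. With the edges fixed, (5) is a polynomial in n of degree at most 2t. Interpolate it and evaluate it at n = t − 1. The polynomial $\binom{n-a}{t-a}$ vanishes there if a < t, and it is identically 1 if a = t. Only matchings survive, so the result is $\psi_0$ times the number of t-matchings of G.

It remains to bound the time. Let |d| be the sum of the entries of d, so that $|d|\le c_M$. To obtain the coefficient of $\lambda^d$, substitute λ = zx, where x is a vector with entries in {0, …, |d|}. Interpolation in the single variable z gives the value at x of the homogeneous part of (3) of degree |d|. Interpolation over all these x then gives the coefficient. Interpolation at $\mu=0,\dots,J_{\max}$ gives Z(G).

Claim 11 applied to M shows that |M| ≥ 3t. The numbers of shapes, settings and vectors x are bounded by powers of |M| whose exponents are computable from B. The number of slots and the degree in z are bounded by such a power times n². Each queried database has size at most such a power times n⁴. This gives the stated running time. ∎

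### 3.4 Proof of Theorem 3

Take the depth bound of Lemma 9 and the resulting function η(B, t) of Proposition 10. Let s(t) be given by Lemma 8 for treewidth ω(t) and the function B ↦ η(B, t).

Given M with v(M) ≥ s(t), compute the support H of Proposition 7. If H has treewidth greater than ω(t), that proposition counts the t-matchings.

Otherwise, use the oracle to find a minimal support M′ ⊆ H. It has treewidth at most ω(t). It maps to M, so v(M′) ≥ s(t) by Observation 1. By Lemma 8 it has a (B, η(B, t))-scattering for some B ≤ s(t), which we find by exhaustive search. Proposition 10 then counts the t-matchings. None of these searches depends on G. ∎

## 4 When Is WSMS Computation #P-Hard?

Theorem 2 places the boundary where the conjecture predicts. We now ask whether the queries beyond it are #P-hard under polynomial-time Turing reductions.

### 4.1 A Counterexample

The sizes of the minimal supports of an unbounded query can be too far apart for a polynomial-time reduction to exploit them. The following diagonalisation is in the style of [Lad75, CTW08].

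**Theorem 14.** *Assume FP ≠ #P. There is a decidable, unbounded, homomorphism-closed query q, over two binary relations and without constants, such that $\mathsf{SVC}^w_q$ is not #P-hard for any tractable w.*

*Proof.* For k ≥ 2, let $Q_k$ consist of a directed R-cycle on k elements, together with E(a, b) for all distinct elements a and b. For a set I of integers at least 2, let $q_I$ hold in D if D contains an E-loop or some $Q_k$ with k ∈ I maps to D. This query is homomorphism-closed.

A homomorphic image of $Q_k$ contains an E-loop or is isomorphic to $Q_k$. The R-cycles prevent $Q_k$ from embedding in $Q_l$ for k ≠ l. The minimal supports of $q_I$ are therefore the single E-loops and the copies of $Q_k$ with k ∈ I.

Let $\Phi_I$ be the problem of counting the minimal supports of a given size. It is in FP when I is finite. Adding k to I changes no answer on databases with fewer than k facts.

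Enumerate the clocked polynomial-time oracle machines $T_1,T_2,\dots$, and start with I = ∅. At stage i, the set I is finite, so $T_i$ with oracle $\Phi_I$ computes a function in FP. It therefore disagrees with #SAT on some input, which we find by search. Add to I an integer k ≥ 2 that exceeds all its current members and the lengths of all oracle queries in this run. Later stages preserve the run.

The final set I is infinite. It is decidable because it is enumerated in increasing order. No $T_i$ reduces #SAT to $\Phi_I$. Since $\mathsf{SVC}^w_{q_I}$ reduces to $\Phi_I$ for every tractable w, it is not #P-hard. ∎

### 4.2 Guarded Queries

For fixed B, the reduction of Proposition 10 runs in polynomial time. It yields #P-hardness whenever suitable minimal supports can be constructed in time polynomial in t.

A *guarded query* [BKR15] is given by a Datalog program with a nullary goal and finitely many *parameters*, which are used like constants. In each rule, the head variables, if there are any, must occur together in one extensional body atom. The query holds if the goal is derived for some assignment of constants to the parameters.

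Without parameters, this is frontier-guarded Datalog. Unions of conjunctive two-way regular path queries are also guarded: their variables become parameters, and unary predicates simulate the automata. This covers the existentially quantified path queries left open in [BFL25a].

**Theorem 15.** *Let w be a reversible tractable weight function and q a guarded query. Then $\mathsf{SVC}^w_q$ is in FP if q is equivalent to a UCQ, and is #P-hard otherwise.*

*Proof.* Only hardness needs proof, so suppose that q is unbounded. We strengthen Lemmas 9 and 8 in turn.

**Claim 16.** *The query q has a depth bound γ(d, b) that is polynomial in b for each fixed d.*

*Proof.* Let N be a minimal support, and let W be a set of elements with at most b outside neighbours. By the induction in Lemma 9, it suffices to bound the number of components of W by a polynomial in b.

Fix parameter values for which the goal is derived. Discard the boundedly many components that contain one of these values. Let Δ consist of C, the parameter values and the outside neighbours of W. By guardedness, every given or derived fact that meets a component Y lies within Y ∪ Δ.

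A *pattern* is a subset of a rule body, with some of its variables assigned to Δ. There are polynomially many patterns. A component *realises* a pattern at stage i if the remaining variables can be mapped into the component so that all its atoms become facts available by stage i of the fixpoint computation. For each pattern that is ever realised, keep one component that realises it at the earliest stage. Obtain N′ by deleting the facts that meet the other components.

We show by induction on stages that every derived fact avoiding the deleted components is also derived from N′. Consider a rule application that produces such a fact. For each deleted component, the body atoms meeting it form a pattern that it realises at an earlier stage. Remap the variables sent into that component to the component kept for this pattern.

These remappings affect disjoint sets of atoms and leave the head unchanged. The new body facts are available at an earlier stage and avoid the deleted components. The induction hypothesis applies to them.

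Thus N′ is a support. By minimality N′ = N, so every component was kept. ◁

**Claim 17.** *There is a constant B such that a minimal support with a (B, η)-scattering can be constructed in time polynomial in η.*

*Proof.* Unfolding a derivation on a minimal support M gives a support that maps to M and has treewidth bounded in terms of q. By Observation 1, it contains a minimal support with at least v(M) elements. So q has arbitrarily large minimal supports of bounded treewidth.

Each derived fact is specified by at most one given fact and one of finitely many choices of predicate and arguments. The query q is therefore definable in monadic second-order logic with quantification over sets of facts. So is the property of being a minimal support.

Encode databases of our bounded treewidth as binary trees over a finite alphabet. A node lists a bag of names and some facts over those names and C. An element is represented by a name together with a maximal connected set of nodes carrying that name. By Courcelle's theorem [Cou90], a finite tree automaton accepts exactly the encodings of minimal supports.

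Take a smallest accepted tree that encodes more than z elements. For large enough z, some branch has two nodes with the same label and the same state in an accepting run. Deleting the context between them gives a smaller accepted tree, which must encode fewer elements. Count each element at its topmost node. Since the two labels agree, each copy of the context adds the same positive number of elements. Repeating it k times gives a minimal support $M_k$ with at least k elements, constructible in time polynomial in k.

Let K consist of the elements that pass through all copies of the context. Their number is at most the bag size. Since the copies are identical, no other element passes through a whole copy. Every other element therefore occurs in boundedly many nodes, and has bounded degree.

Hence, for a constant B, we have |K| ≤ B, and all balls of radius 17 have at most B elements once K is deleted. With k = B(η + 1), greedy selection gives η centres. ◁

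Given a bipartite graph with t vertices on each side, take B from Claim 17 and γ from Claim 16. Then η(B, t) is polynomial in t. Claim 17 and Proposition 10 count the perfect matchings in polynomial time with an oracle for $f_q$. We conclude by (T1) and reversibility. ∎

## 5 Combined Complexity

We now let the query be part of the input, with its size as the parameter. The schema Σ and the set C remain fixed.

**Theorem 18.** *Let w be a reversible tractable weight function, and let 𝒬 be a recursively enumerable class of UCQs over Σ with constants in C. If 𝒬 contains finitely many queries up to equivalence, then $\mathsf{SVC}^w_{\mathcal Q}$ is fixed-parameter tractable. Otherwise it is #W[1]-hard under parameterised Turing reductions.*

*Proof.* In the first case, one constant k bounds the sizes of all minimal supports. We enumerate the subsets of D with at most k facts, and test each for being a minimal support in time depending only on the query.

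In the second case, the minimal supports of the queries in 𝒬 have unbounded size, because a query is determined by the isomorphism types of its minimal supports. Given t, search for a query q ∈ 𝒬 and a minimal support of q with at least s(t) elements. Then apply Theorem 3. All oracle calls use the query q, which is computable from t. ∎

In contrast, classes of conjunctive queries with bounded generalised hypertree width and bounded self-join width are tractable [BFL25a]. Assuming FPT ≠ #W[1], Theorem 18 shows that a recursively enumerable tractable class with infinitely many inequivalent queries must use infinitely many relation names or constants.

## 6 Related Work

The closest earlier results are the dichotomy for regular path queries in [BFL25a] and its application to ontology languages that express reachability [BFL25b]. Later work studies the combined complexity of deciding whether a fact belongs to a minimal support [BFL26], and the structure of minimal supports in recursive Datalog [TS26].

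For probabilistic query evaluation, Amarilli and Ceylan [AC22] proved that all unbounded homomorphism-closed queries over binary schemas are #P-hard. Amarilli [Ama23] extended this to uniform reliability. Their reductions start from one finite pattern, and also apply to some UCQs, for which counting minimal supports is easy. Our choice of an assembly of least cost is inspired by their choice of a minimal pattern that cannot be dissociated.

Section 3.1 builds on the work of Curticapean, Dell and Marx [CDM17], who showed that a finite linear combination of homomorphism counts is as hard as its hardest term. Here the combination is infinite, and Lemma 4 is what makes it converge. Cancelling orbits modulo a prime is a standard technique in modular counting; see, e.g., [FJ15]. Scattered sets in minimal models of bounded treewidth were used by Atserias, Dawar and Kolaitis [ADK06] to prove preservation theorems.

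## 7 Discussion

Assuming FPT ≠ #W[1], the algorithm that enumerates small subsets already covers every homomorphism-closed query for which a reversible tractable WSMS can be computed in polynomial time. This applies to all of Datalog. It also applies to every homomorphism-closed ontology-mediated query, for which tractability thus coincides with UCQ-rewritability, as predicted in [BFL25b].

Several questions remain. Our proofs use the absence of folds throughout, so they do not cover general monotone queries, such as Datalog with inequalities. They also say nothing about weight functions that are not reversible. Between Theorems 14 and 15 lies the question of whether every unbounded Datalog query is #P-hard. Finally, both reductions rely on exact interpolation, and leave open which unbounded queries admit efficient approximation of their WSMS scores.
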